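# Exact Leading Constants for Crowdsourced Entity Resolution: Erasure Similarities and the Hellinger Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In crowdsourced entity resolution, $n$ records must be sorted into $k$ entities by asking a crowd whether two records match, guided by a matrix of noisy similarities. Mazumdar and Saha showed that the worst-case cost is governed by $k^2/\mathcal H^2$, where $\mathcal H$ is the Hellinger distance between the similarity distributions of matching and non-matching pairs. We determine the leading constant. When the two distributions are known, $n+(\frac14+O(\mathcal H))k^2/\mathcal H^2$ expected queries always suffice, and $\frac14$ cannot be lowered. The lower bound comes from an exact solution for erasure similarities, a family that includes the shifted uniform example of Mazumdar and Saha. For many large, nearly equal clusters whose size is of the order of the inverse reveal probability, we find the optimal number of queries up to a factor $1+o(1)$. A greedy algorithm attains it, and the lower bound holds for all adaptive algorithms, with no limit on computation.

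## 1 Introduction

Entity resolution (ER) asks which records of a database describe the same entity. Automatically computed similarities are unreliable, so practical systems put some pairs to a crowd and infer the others by transitivity. Two standard heuristics are edge ordering (Wang et al. 2013) and node ordering (Vesdapunt et al. 2014).

Mazumdar and Saha (2017a) analyzed both when similarities are independent, with density $f_g$ on matching pairs and $f_r$ on the others. Their most favorable example, called Dist-2, consists of two uniform distributions shifted by $\epsilon$. For it they gave an upper bound of $O(n+k^2\log n/\epsilon)$ and a worst-case lower bound of order $k^2/\epsilon$. We ask for the exact number of queries that the best algorithm needs.

**Motivating example.** Suppose a similarity score is usually uninformative but occasionally certifies a non-match, say because two records carry different tax numbers. A certificate between a new record and a cluster under construction rules out one candidate. Most certificates, however, initially join two records about which nothing is known. A clever algorithm might plan its queries around these, or build many small clusters first. We show that such planning gains nothing to first order.

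The closest earlier bounds are those of Mazumdar and Saha (2017b). They prove a lower bound of $\Omega(\min\{nk,k^2/\mathcal H^2\})$, using a hypothesis test for a single record on clusters of size about $1/(9\mathcal H^2)$. They also give a Monte Carlo algorithm with $O(k^2\log n/\mathcal H^2)$ queries for unknown distributions of bounded support size. Exact query counts are known without similarities, for deterministic algorithms in the worst case (Liu and Mukherjee 2022) and for uniformly random partitions (Lutz et al. 2021). We know of no earlier matching constants in the model with similarities.

**Contributions.** Theorems 1 and 2 determine the optimal cost to first order for erasure similarities, in the regime (1) below. For Dist-2, the two heuristics exceed this optimum by factors that grow without bound as $\epsilon n/k$ increases (Proposition 1; the node order there is random).

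Theorem 3 gives the upper bound with constant $\frac14$ for every known pair of distributions and every partition. Corollary 1 shows that this constant is optimal. We do not determine the exact cost for each individual pair of distributions outside the erasure family.

The main work is the lower bound. It uses Kempe's (1879) color exchange and the Stein–Chen method (Chen 1975). It also resamples the colors in a neighborhood, an idea familiar from graph coloring (e.g., Molloy 2019).

## 2 System model and techniques

### 2.1 Crowdsourced Entity Resolution (Crowd-ER)

The set $V=[n]$ has a hidden partition $V_1,\dots,V_k$, where empty parts are allowed. A pair is *green* if it lies in one part and *red* otherwise. The algorithm sees independent similarities $W=(w_{uv})$, with density $f_g$ on green pairs and $f_r$ on red pairs. It adaptively asks whether pairs are green, receives correct answers, and outputs a partition. We write $\mathcal H^2=1-\int\sqrt{f_gf_r}$.

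Let $m=n/k$. A partition is *balanced* if $\sum_i(|V_i|-m)^2\le n\sqrt m$.

### 2.2 Erasure similarities

The pair $(f_g,f_r)$ is an *erasure model* with parameters $(p,q)$ if the following hold.

- With probability $p$, a red pair gets a value that is impossible for green pairs. It is then *sure-red*.
- With probability $q$, a green pair gets a value that is impossible for red pairs. It is then *sure-green*.
- Otherwise the value is *ambiguous*, and its conditional law is the same for both kinds of pairs.

We consider the regime
$$k\to\infty,\quad m\to\infty,\quad q\le p,\quad pm\to\lambda\in(0,\infty),\quad qm\to\kappa\in[0,\lambda].\tag{1}$$

The components of the sure-green graph are called *atoms*. Fix $a\ge1$. In a cluster of size $(1+o(1))m$, the fraction of vertices in atoms of size $a$ converges in probability to
$$\pi_a=e^{-\kappa a}(\kappa a)^{a-1}/a!$$
(Erdős and Rényi 1960). Put $T_a=1-\sum_{c<a}\pi_c$ and $T_\infty=\lim_a T_a$. Let $a(u)=a$ for $T_{a+1}<u\le T_a$, and $a(u)=\infty$ for $u\le T_\infty$. Thus $a(u)$ is the atom size at position $u\in(0,1)$ when the vertices are listed by decreasing atom size. Define
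$$\Phi(\lambda,\kappa)=\int_0^1\frac{e^{-\lambda u\,a(u)}}{a(u)}\,du=\sum_{a\ge1}\frac{e^{-\lambda aT_{a+1}}-e^{-\lambda aT_a}}{\lambda a^2}.$$

### 2.3 The two algorithms

Both algorithms insert items one at a time. An item is queried against one representative of each candidate cluster until an answer is positive. If none is positive, it opens a new cluster. Neither algorithm ever errs, and neither needs to know $k$.

**The Atom ordering algorithm.** Insert whole atoms by decreasing size, breaking ties at random. The candidates are the existing clusters with no sure-red pair to the atom, taken in random order.

**The Likelihood ordering algorithm.** Insert the vertices in random order. For a vertex $v$, try the existing clusters $C$ by decreasing value of
$$|C|\prod_{u\in C}f_g(w_{uv})\prod_{u\notin C,\ u\text{ inserted}}f_r(w_{uv}),$$
breaking ties in favor of older clusters.

## 3 Information theoretic lower bound

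**Theorem 1.** *Consider an erasure model in regime (1). Suppose a randomized algorithm, which may know $k,f_g,f_r$, errs with probability $o(1)$ uniformly over balanced partitions. Then on some balanced partition its expected number of queries is at least*
$$(\Phi(\lambda,\kappa)-o(1))\,nk/2.$$

The proof is in Section 5, and we sketch it here. Fix two clusters and consider the components formed by the sure-green and queried pairs inside their union. If a component has no sure-red pair into that union, its two colors can be exchanged. A query that attaches it to another component is therefore a fair coin.

Counting only these components would give the algorithm credit for every sure-red pair, including those it cannot yet use. We give each component a weight that undoes this credit. The key lemma shows that the weights are correct for every adaptive strategy: the number of sure-red pairs from a component to the unresolved part of the other cluster is approximately Poisson.

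## 4 Main results: Analysis of the algorithms

**Theorem 2 (The Atom ordering).** *For an erasure model in regime (1), atom ordering makes at most $(\Phi(\lambda,\kappa)+o(1))\,nk/2$ expected queries on every balanced partition.*

**Theorem 3 (The Likelihood ordering).** *For all known $f_g,f_r$ with $\mathcal H>0$ and every partition into at most $k$ clusters, likelihood ordering makes at most*
$$n+\binom k2\Big(\frac1{2\mathcal H^2}+\frac{16}{\mathcal H}\Big)$$
*expected queries.*

The proofs are in Sections 6 and 7.

### 4.1 Illustration: shifted uniform noise

**One-sided shift.** Let $f_r$ be uniform on $[0,1]$ and $f_g$ uniform on $[\epsilon,1]$. Then $p=\epsilon$, $q=0$ and $\mathcal H^2=1-\sqrt{1-\epsilon}\sim\epsilon/2$.

**Corollary 1.** *For the one-sided shift in regime (1), the optimal expected number of queries over balanced partitions is*
$$(1-e^{-\lambda}+o(1))\,\frac{k^2}{4\mathcal H^2}.$$
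*Consequently, for no $c<\frac14$ does a bound $O(n)+(c+o(1))k^2/\mathcal H^2$ hold for all distributions as $k\to\infty$ and $\mathcal H\to0$, even with error probability $o(1)$.*

*Proof.* Here $a(u)\equiv1$, so $\Phi=(1-e^{-\lambda})/\lambda$. Also $nk\sim\lambda k^2/(2\mathcal H^2)$ and $n=o(k^2/\mathcal H^2)$. Apply Theorems 1 and 2, and take $\lambda$ large for the second claim. ∎

**Dist-2.** Let $f_r$ be uniform on $[0,1-\epsilon]$ and $f_g$ uniform on $[\epsilon,1]$. Then $p=q=\epsilon/(1-\epsilon)$.

Edge ordering scans all pairs by decreasing similarity and asks those it cannot infer. Node ordering inserts vertices and tries the clusters by decreasing maximum similarity. We take its insertion order to be random.

**Proposition 1.** *For Dist-2 in regime (1), the expected costs on balanced partitions, divided by $nk/2$, are as follows up to $o(1)$.*

- *The optimum is $\Phi(\lambda,\lambda)$. This is at most $e^{-2\lambda T_\infty}$, which is asymptotic to $e^{-2\lambda}$ as $\lambda\to\infty$.*
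- *Node ordering costs $(1-e^{-\lambda})/\lambda$.*
- *Edge ordering costs at least $e^{-\lambda}/2$.*

*Proof.* The first claim follows from Theorems 1 and 2, the bound $\Phi\le(1-T_\infty)e^{-\lambda T_\infty}$, and the identity $1-T_\infty=e^{-\lambda T_\infty}$.

For the other claims, all but $o(n)$ vertices and $o(k)$ clusters belong to clusters of size $(1+o(1))m$, and we may ignore the rest.

In node ordering, a vertex at position $un$ has no sure-green pair to its current cluster with probability $e^{-\lambda u}+o(1)$. In that case each other cluster is tried first with probability $\frac12+o(1)$, since we compare two maxima of $(1+o(1))um$ ambiguous values. Otherwise its own cluster is tried first. Integrate over $u$.

For edge ordering, take one of the $(e^{-\lambda}+o(1))n$ singleton atoms $v$ and another cluster $V_j$. With probability $\frac12+o(1)$, the top pair from $v$ to $V_j$ precedes all green pairs at $v$. It then cannot be inferred, so it is asked. Each query is counted at most twice. ∎

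For $\lambda=0.5,1,2$, the optimum evaluates to about $0.54,\ 0.20,\ 0.022$. Node ordering gives about $0.79,\ 0.63,\ 0.43$.

## 5 Analysis of the lower bound: proof of Theorem 1

### 5.1 Reduction to a fixed number of colors

Encode the partition by a coloring $\sigma:V\to[k]$, and let $\Gamma(\sigma)$ be its number of green pairs. Draw $\sigma$ with probability proportional to $\big(\frac{1-p}{1-q}\big)^{\Gamma(\sigma)}$. This factor cancels the likelihood of the ambiguous entries. Hence:

**(U)** Given $W$ and the answers so far, $\sigma$ is uniform among the colorings consistent with them.

Up to a constant, $\Gamma$ equals $\frac12\sum_i(|V_i|-m)^2$, and the prior weight is non-increasing in $\Gamma$. So $\mathbb E\sum_i(|V_i|-m)^2$ is at most its value for a uniform coloring, which is at most $n$. In particular, $\sigma$ is balanced with probability at least $1-m^{-1/2}$.

Let $G$ be the graph of sure-red pairs. Time $t$ means after $t$ queries. The *blocks* at time $t$ are the components formed by sure-green pairs and positive answers. A *link* is an edge of $G$ or a negatively answered pair. An algorithm is *complete* if it never asks a pair inside a block or between linked blocks, and its final blocks are the clusters.

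Suppose the given algorithm makes at most $Q\le nk$ expected queries on every balanced partition. Modify it as follows.

1. Stop it after $m^{1/4}nk$ queries. Under the prior, it now errs with probability $o(1)$ and makes at most $Q+o(nk)$ expected queries.
2. Verify its output, which we may assume has at most $k$ parts. Ask a spanning forest of the parts and then one pair between every two parts.
3. At the first contradiction, switch to the trivial algorithm with $nk$ queries.
4. Throughout, skip queries inside a block or between linked blocks.

The result is complete and receives at most $Q+o(nk)$ negative answers in expectation. It therefore suffices to bound negative answers.

**Proposition 2.** *For every $\xi>0$ there is a $K$ with the following property. Use the above prior with $K$ colors, and let $m=n/K\to\infty$, $pm\to\lambda$, $qm\to\kappa$. Then for large $n$, every complete algorithm receives at least $(\Phi-\xi)m\binom K2$ negative answers in expectation.*

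To deduce Theorem 1, pick $K$ of the $k$ colors at random and let $U$ be the union of their classes. Condition on $U$, on the colors outside $U$, and on all entries of $W$ not inside $U$. What remains is the $K$-color model on $U$, and the queries inside $U$ form a complete algorithm for it. With probability $1-o(1)$, $|U|=(1+o(1))Km$. Each negative answer falls inside $U$ with probability $\binom K2/\binom k2$. So the expected total is at least $(\Phi-\xi-o(1))m\binom k2$, as required.

### 5.2 The Poisson lemma

We now prove Proposition 2. Fix the algorithm's coins, and let $N$ be its number of negative answers. We may assume $\mathbb EN\le nK$.

Fix integers $M,R\ge2$. Constants in $O(\cdot)$ may depend on $\lambda,M,R$, and subscripts show further dependence. A quantity is *negligible* if, for every $\zeta>0$, it is at most $\zeta nK$ once $K$ is large and $n$ is large in terms of $K$.

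With probability $1-o(1)$, all classes have size $(1+o(1))m$. The random sums below are $O_K(n+|G|)$, and $\mathbb E|G|^2=O_K(n^2)$. So events of probability $o(1)$ contribute only $o(n)$ to their expectations.

A vertex set is *small* if it has fewer than $M$ vertices, and *large* otherwise. Define
$$x_c(t)=\frac1m\,\#\{v\in V_c:\ v\text{ is in a large block at time }t\},\qquad y_c(t)=\lambda(1-x_c(t))_+ .$$
The *list* $F_t(b)$ of a block $b$ is the set of colors that appear on no vertex linked to $b$ at time $t$. Recoloring a small block within its list changes neither the run up to time $t$ nor the values $x_c$ up to that time.

For a pair of colors $\{i,j\}$ and $C\subseteq V_i\cup V_j$, let $\chi(C)=1$ if no edge of $G$ joins $C$ to $V_i\cup V_j$, and $\chi(C)=0$ otherwise.

A *probe* is a tuple $P=(t,\{i,j\},Y,C)$ with $C\subseteq Y\subseteq V$ and $|Y|<2M$. It is *valid* if $Y\subseteq V_i\cup V_j$ and $Y$ is a union of small blocks at time $t$. For $w\in Y$, let $\bar w$ be the color in $\{i,j\}$ other than $\sigma_w$.

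An edge $wz$ of $G$ with $w\in Y$ is *simple* if $z$ lies in a small block $b$ disjoint from $Y$, and $wz$ is the only link between $b$ and $Y\cap V_{\sigma_w}$. Put

- $s_P=1$ if every edge of $G$ from $C$ to $V_i\cup V_j$ is simple, and $s_P=0$ otherwise;
- $X_P=$ the number of simple edges from $C$ to $V_i\cup V_j$;
- $\mu_P=\sum_{w\in C}y_{\bar w}(t)$.

Thus $\chi(C)=s_P\mathbf 1\{X_P=0\}$.

An *insertion* takes a simple edge $wz$ with $w\in C$, whose block $b\ni z$ has a color outside $\{i,j\}$ and satisfies $\bar w\in F_t(b)$. It recolors $b$ with $\bar w$. This preserves validity, the set of simple edges, $s_P$ and $\mu_P$, and it raises $X_P$ by one.

**Lemma 1.** *Let $g_P=g_P(W,\sigma)\ge0$ vanish unless $P$ is valid. Suppose that for each vertex $w$ and color $c$, the probes with $w\in Y$ and colors $\{\sigma_w,c\}$ have total weight $O(1)$. Put*
$$\mathcal E=\mathbb E\sum_Pg_P\big(\chi(C)-s_Pe^{-\mu_P}\big).$$
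*If no insertion for $P$ decreases $g_P$, then $\max\{\mathcal E,0\}$ is negligible. If no insertion for $P$ changes $g_P$, then $|\mathcal E|$ is negligible.*

The proof is in the Appendix.

### 5.3 Counting negative answers

Let $\delta=(1-T_M)/R$ and $u_r=T_M+r\delta$, so that $u_R=1$. Fix $\{i,j\}$. The *chains* at time $t$ are the components of the graph on $V_i\cup V_j$ formed by sure-green pairs and all pairs queried so far. Define
$$\beta_r(C)=\mathbf 1\{C\text{ small}\}\,\chi(C)\,e^{\lambda(1-u_r)|C|}.$$

If $C$ is a chain with $\beta_r(C)\ne0$, we can *switch* it by exchanging $i$ and $j$ on $C$. This preserves consistency, the run so far, the chains, their weights, and the colors of large blocks. By (U), switching preserves probability.

For $1\le r<R$, let $\tau_r$ be the first time at which $\max\{x_i,x_j\}\ge u_r$, or the final time if there is none. Let $\tau_0=0$ and let $\tau_R$ be the final time. Query $t$ is in *phase* $r$ if $\tau_{r-1}<t\le\tau_r$. Its phase is determined before it is answered.

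If query $t$ is in phase $r$ and joins distinct chains $C_1,C_2$, set
$$\Delta_t=\beta_r(C_1)+\beta_r(C_2)-\beta_r(C_1\cup C_2).$$
Otherwise set $\Delta_t=0$.

Follow the total weight of the chains through the run, replacing $\beta_r$ by $\beta_{r+1}$ at time $\tau_r$. We have $\beta_r(C)-\beta_{r+1}(C)\le\lambda\delta|C|\beta_r(C)$. At the end there are at most two chains, each of weight at most one. Hence
$$\sum_{C\text{ at time }0}\beta_1(C)\ \le\ \sum_t\Delta_t+\lambda\delta\sum_{r=1}^{R-1}\ \sum_{C\text{ at time }\tau_r}|C|\beta_r(C)+2.\tag{2}$$
We sum (2) over all pairs $\{i,j\}$ and take expectations.

**Step 1: the initial weight.** At time $0$ the chains are the atoms. An atom of size $a<M$ has $\chi=1$ with probability $e^{-\lambda a}+o(1)$. So the left side of (2) contributes
$$n(K-1)\int_{T_M}^1\frac{e^{-\lambda u_1a(u)}}{a(u)}\,du+o(n).\tag{3}$$

**Step 2: the queries.** If the first or third term of $\Delta_t$ is nonzero, switch $C_1$ at time $t-1$. For the second term, switch $C_2$. The same query is then asked and the term keeps its value, but the answer is reversed. Therefore
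$$\mathbb E\sum_t\Delta_t=2\,\mathbb E\sum_{t\text{ negative}}\Delta_t .$$

For a negative query joining $C_1$ and $C_2$, let $Y$ be the union of those of the two that are small. For each small $C\in\{C_1,C_2,C_1\cup C_2\}$, give the probe $(t,\{i,j\},Y,C)$ weight $e^{\lambda(1-u_r)|C|}$. For a given pair of colors, a vertex lies in $Y$ for at most $M$ queries, since its chain grows each time.

An inserted block has no queried pair with $Y$. So insertion leaves the small chains among $C_1,C_2$ unchanged, and a large one stays large. There are two cases.

- If both chains are small, undoing an insertion also leaves them unchanged. The two-sided part of Lemma 1 applies to each of the three terms.
- If only one is small, $\Delta_t$ has a single, positive term. The one-sided part of Lemma 1 applies.

So for an upper bound, up to a negligible error, we may replace $\beta_r(C)$ for small $C$ by
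$$\alpha_r(C)=s_P\exp\big(\lambda(1-u_r)|C|-\mu_P\big).$$

At a negative query in phase $r$, both $y_i$ and $y_j$ are at least $\lambda(1-u_r)$. Hence $0\le\alpha_r\le1$. For fixed $Y$, $\alpha_r$ is multiplicative over disjoint sets, and
$$\alpha_r(C_1)+\alpha_r(C_2)-\alpha_r(C_1)\alpha_r(C_2)\le1.$$
Thus each negative query contributes at most $1$, unless it joins two small chains into a large one, when it contributes at most $2$. There are at most $|V_i\cup V_j|/M$ such exceptions per pair. Each negative answer belongs to exactly one pair of colors, so
$$\mathbb E\sum_{\{i,j\}}\sum_t\Delta_t\le2\,\mathbb EN+\frac{2n(K-1)}M+\text{negligible}.\tag{4}$$

**Step 3: the changes of phase.** Fix $r<R$, and let $t_c$ be the first time at which $x_c\ge u_r$. With probability $1-o(1)$, these times exist and are positive, because $x_c$ starts at $T_M+o(1)$ and ends at $1+o(1)$. They are then distinct, and $x_c(t_c)\le u_r+2M/m$. We discard the terms for which $\tau_r$ is not such a crossing time; they contribute $o(n)$.

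Name the pair so that $t_i<t_j$, and hence $\tau_r=t_i$. Switching $C$ at time $\tau_r$ preserves this naming and exchanges $|C\cap V_i|$ with $|C\cap V_j|$. So we may replace $|C|$ in (2) by $2|C\cap V_i|$.

Apply Lemma 1 to the small chains at time $\tau_r$, with $Y=C$ and weights $|C\cap V_i|e^{\lambda(1-u_r)|C|}$. Insertions do not change these weights. So we may again replace $\beta_r$ by $\alpha_r$.

At time $t_i$, let $U_i$ be the part of $V_i$ in small blocks, and let $S_{ij}$ be the part of $V_j$ in large blocks. Let $A\subseteq C\cap V_i$ be an atom. Edges into large blocks are not simple, and $x_j<u_r$ and $x_i\le u_r+o(1)$. Therefore
$$\alpha_r(C)\le(1+o(1))\,e^{-\lambda u_r|A|}\,Z_{A,j},\qquad Z_{A,j}=\frac{\mathbf 1\{G\text{ has no edge from }A\text{ to }S_{ij}\}}{(1-p)^{|A||S_{ij}|}} .$$

Given $\sigma$, the sets $U_i$ and $S_{ij}$ are determined by the order of the times $t_c$ and, for each vertex, the first of these times at which it lies in a large block. There are at most $K!(K+1)^n$ possibilities. Fix $\sigma$, the atoms, and one possibility. Then
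$$\sum_{t_i<t_j}\ \sum_{\text{small atoms }A\subseteq U_i}|A|\,e^{-\lambda u_r|A|}\,(Z_{A,j}-1)$$
is a sum of at most $nK$ independent, centered, bounded variables. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ it is $O(n\sqrt{K\log K})$ for all possibilities at once. This is negligible, so we may replace $Z_{A,j}$ by $1$.

Finally, $|U_i|\le(1-u_r+o(1))m$, and $\sum_{A\subseteq U_i}|A|e^{-\lambda u_r|A|}$ is largest when $U_i$ consists of the smallest atoms. We conclude that
$$\mathbb E\sum_{\{i,j\}}\ \sum_{C\text{ at time }\tau_r}|C|\beta_r(C)\le n(K-1)\int_{u_r}^1e^{-\lambda u_ra(u)}\,du+\text{negligible}.\tag{5}$$

**Step 4: conclusion.** By (2)–(5), up to a negligible error in $\mathbb EN$,
$$\frac{2\,\mathbb EN}{n(K-1)}\ge\int_{T_M}^1\frac{e^{-\lambda u_1a(u)}}{a(u)}\,du-\lambda\delta\sum_{r=1}^{R-1}\int_{u_r}^1e^{-\lambda u_ra(u)}\,du-\frac2M .$$
As $R\to\infty$, the first two terms on the right converge to
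$$\int_{T_M}^1\Big(\frac{e^{-\lambda T_Ma(u)}}{a(u)}-\lambda\int_{T_M}^ue^{-\lambda xa(u)}dx\Big)du=\int_{T_M}^1\frac{e^{-\lambda ua(u)}}{a(u)}\,du\ \ge\ \Phi-\frac1M .$$
Choose $M$, then $R$, then $K$ large. Since $n(K-1)/2=m\binom K2$, this proves Proposition 2 and Theorem 1. ∎

## 6 Analysis of the Atom ordering algorithm: proof of Theorem 2

Positive answers and atoms that open a cluster account for at most $n+k^2=o(nk)$ queries. For any $L$, atoms larger than $L$ account for at most $nk/L$ queries. By balance, all but $o(k)$ clusters have size $(1+o(1))m$, and the exceptional ones contain $o(n)$ vertices. Queries involving them number $o(nk)$.

Break ties by independent uniform marks in $[0,1]$. Consider an atom of size $a\le L$ with mark $s$. When it is inserted, the current part $C_j$ of any other typical cluster has size $(T_{a+1}+s\pi_a+o(1))m$ in probability. Given the partition, the insertion order is independent of $G$. So $C_j$ is a candidate, and precedes the correct cluster, with probability at most $\frac12(1-p)^{a|C_j|}$.

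The expected number of atoms of size $a$ is $(\pi_a/a+o(1))n$. The remaining expected cost is therefore at most
$$\frac{nk}2\sum_{a\le L}\frac{\pi_a}a\int_0^1e^{-\lambda a(T_{a+1}+s\pi_a)}ds+o(nk)\le(\Phi+o(1))\frac{nk}2 .$$
Let $L\to\infty$. ∎

## 7 Analysis of the Likelihood ordering algorithm: proof of Theorem 3

There are at most $n$ positive answers. Fix nonempty clusters $V_i,V_j$, and put $\nu=|V_i|+|V_j|$ and $\theta=|V_i|/\nu$. Opening the later of the two costs one negative answer between them.

Suppose $t$ vertices of $V_i\cup V_j$ have arrived, with $a\ge1$ from $V_i$ and $b\ge1$ from $V_j$. The next one, $v$, lies in $V_i$ with probability $\eta=(|V_i|-a)/(\nu-t)$. Let $P_i,P_j$ be the densities of its $t$ similarities to these vertices when $v\in V_i$ and $v\in V_j$, respectively. Then $\int\sqrt{P_iP_j}=(1-\mathcal H^2)^t$.

If cluster $j$ is ranked above cluster $i$, then $aP_i\le bP_j$, so $P_i\le\sqrt{b/a}\,\sqrt{P_iP_j}$. The other case is symmetric. As in the usual Bhattacharyya bound, the probability that $v$ causes a negative answer between the two clusters is at most $(1-\mathcal H^2)^t$ times
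$$\max\Big\{\eta\sqrt{b/a},\ (1-\eta)\sqrt{a/b}\Big\}\le\frac12+\Big|\eta-\frac at\Big|\Big(\sqrt{t/a}+\sqrt{t/b}\Big).$$

The count $a$ is hypergeometric, and $\eta-a/t=\frac{\nu}{\nu-t}(\theta-a/t)$. Hence
$$\mathbb E(\eta-a/t)^2\le2\theta(1-\theta)\Big(\frac1t+\frac1{\nu-t}\Big).$$
Also $\mathbb E\frac1{a+1}\le\frac{\nu+1}{(t+1)(|V_i|+1)}$, so $\mathbb E[(t/a)\mathbf 1\{a\ge1\}]\le2/\theta$. The same holds for $b$ with $1-\theta$ in place of $\theta$.

By Cauchy–Schwarz, the expected number of negative answers between $V_i$ and $V_j$ is at most
$$1+\sum_{t=1}^{\nu-1}(1-\mathcal H^2)^t\Big(\frac12+\frac4{\sqrt t}+\frac4{\sqrt{\nu-t}}\Big)\le1+\frac1{2\mathcal H^2}+8\sum_{t\ge1}\frac{e^{-t\mathcal H^2}}{\sqrt t}\le\frac1{2\mathcal H^2}+\frac{16}{\mathcal H}.$$
The first inequality uses the rearrangement inequality. The second bounds the last sum by $\sqrt\pi/\mathcal H$. Sum over pairs of clusters. ∎

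## Appendix: proof of Lemma 1

Write $\partial w$ for the neighborhood of $w$ in $G$. Given $\gamma>0$, a block is *mobile* if it is small, has at most $K/\gamma$ links, and has a list of at least $\gamma K$ colors. Lists only shrink and links only accumulate, so a block containing an earlier immobile block is immobile. Let $I$ be the set of vertices that ever lie in a small immobile block.

The small blocks of the whole run form a laminar family of at most $2n$ sets. Its maximal members are disjoint, and each vertex lies in at most $M$ members.

**Lemma 2.** *With probability $1-o(1)$, the following hold.*

*(a) For all $f\in[0,1]^V$, $\ \sum_w\big|\sum_{z\in\partial w}f(z)-p\sum_zf(z)\big|=O(n\sqrt K)$.*

*(b) For any fixed $L$, every set $S$ of at most $L$ vertices spans at most $2|S|$ edges of $G$.*

*Proof.* For (a), convexity reduces the claim to $f\in\{0,1\}^V$ and a choice of sign for each $w$. Given $\sigma$, each of these $4^n$ signed sums is a sum of bounded independent terms. Its variance is $O(nK)$, and its mean has absolute value at most $p\sum_c|V_c|^2=O(n)$. Bernstein's inequality bounds the probability of a deviation $cn\sqrt K$ by $5^{-n}$ for a large constant $c$.

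For (b), the expected number of violating sets of size $s$ is $O_s(n^sp^{2s+1})=o(1)$. ∎

**Lemma 3.** *For every $\zeta>0$ there is a $\gamma>0$ such that $\mathbb E|I|=O(\zeta n)$ for all large $K$ and $n$.*

*Proof.* At most $2M\gamma(|G|+N)/K$ vertices ever lie in a small block with more than $K/\gamma$ links. This has expectation $O(\gamma n)$.

For the lists, assume $\zeta<1$ and put $\gamma_0=e^{-\lambda M}/2$, $\gamma_s'=\zeta\gamma_{s-1}^2$ and $\gamma_s=\zeta\gamma_s'$. A small block of size $s$ *fails* if its list drops below $\gamma_sK$ while it exists. A failing block with no failing proper sub-block is of one of three kinds.

1. *It is an atom whose initial list is shorter than $\gamma_s'K$.* Given $\sigma$ and the atoms, each other color is in its list independently with probability at least $e^{-\lambda M}-o(1)$. By Chebyshev's inequality, the expected number of such atoms is $O(n/K)$.

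2. *It is created with a list shorter than $\gamma_s'K$ by merging blocks $A,A'$ whose lists $F,F'$ have size at least $\gamma_{s-1}K$.* Condition on the run before the query and on the colors outside $A\cup A'$. The two blocks are not linked, so by (U) their colors are independent and uniform on $F$ and $F'$. The new list would be $F\cap F'$, and the answer is positive with probability $|F\cap F'|/(|F||F'|)\le\zeta/K$. The expected number of queries is at most $2nK$, so this kind contributes at most $2\zeta n$.

3. *It is created with a list of size at least $\gamma_s'K$.* Condition on the run up to its creation and on the colors outside it. Continue the run, answering "no" to every query at this block. The true run agrees with this one until the block's own color is removed from its list. That color is uniform on the initial list, so it survives until fewer than $\gamma_sK$ colors remain with probability at most $\gamma_s/\gamma_s'=\zeta$. This kind contributes at most $2\zeta n$.

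Take $\gamma=\min\{\gamma_M,\zeta\}$. Every maximal small block in which a list drops below $\gamma K$ contains a block of one of these kinds. ∎

The next lemma shows that few edges fail to be simple. For a vertex $w$ and time $t$, consider sets $Z\ni w$ with $|Z|<2M$ that are unions of mobile blocks of color $\sigma_w$. Count the edges of $G$ from $w$ to mobile blocks having at least two links to $Z$. Let $d(w)$ be the maximum of this count over $t$ and $Z$, or $0$ if there is no such $Z$.

**Lemma 4.** $\mathbb E\sum_wd(w)=O_\gamma(n\sqrt K)$.

*Proof.* Call an ordered pair $(A,A')$ of distinct small blocks *heavy* at time $t$ if $A'$ has at most $K/\gamma$ links, and more than $\sqrt K$ edges of $G$ go from $A$ to small blocks linked to $A'$.

Fix the set $A'$. Let $U$ be the union of the maximal small blocks containing the other ends of its first $K/\gamma$ links. Then $|U|\le MK/\gamma$. If $(A,A')$ is ever heavy, some vertex of $A$ has more than $\sqrt K/M$ neighbors in $U$. By Lemma 2(b), any set of $s\le|U|$ such vertices satisfies $s\sqrt K/M\le4(s+|U|)$. For large $K$, there are therefore $O_\gamma(\sqrt K)$ such vertices. Hence only $O_\gamma(n\sqrt K)$ pairs are ever heavy.

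Heaviness is determined by $W$ and the answers. Consider the first time a pair is heavy. By (U), the conditional probability that $A$ is mobile and has the color of $A'$ is at most $1/(\gamma K)$. Call the pair *exceptional* if this happens. The expected number of exceptional pairs is $O_\gamma(n/\sqrt K)$.

Call an edge of $G$ *doubled* if at some time it joins two mobile blocks that have a second link. An edge doubled at time $0$ lies on a cycle of sure pairs of length at most $2M$, and the expected number of such cycles is $O_K(1)$. A negative answer doubles no edge, since the queried blocks were not linked.

Now suppose $A$ and $A'$ merge into a mobile block. Both were mobile. A newly doubled edge at $A$ goes to a block linked to $A'$. So there are at most $\sqrt K$ of them, unless $(A,A')$ is exceptional, in which case there are at most $K/\gamma$. The same holds with $A$ and $A'$ exchanged. Thus the expected number of doubled edges is $O_\gamma(n\sqrt K)$.

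Finally, let $A\subseteq Z$ be the block of $w$. An edge counted by $d(w)$ is either doubled or goes to a block linked to another block $A'\subseteq Z$. If $A$ is the first member of no exceptional pair, at most $2M\sqrt K$ edges are of the second type. In every case $d(w)\le K/\gamma$. Summing over $w$ proves the lemma. ∎

Let $b$ be the block of $z$ at time $t$. Define
$$\rho_{c,t}(z)=\frac1{|F_t(b)|-1}\quad\text{if $b$ is mobile and }c\in F_t(b)\setminus\{\sigma_b\},$$
and $\rho_{c,t}(z)=0$ otherwise. For large $K$ we have $\rho\le2/(\gamma K)$.

**Lemma 5.**
$$\mathbb E\sum_{c}\sum_w\max_t\Big|\sum_{z\in\partial w}\rho_{c,t}(z)-y_c(t)\Big|=O(K\,\mathbb E|I|)+O_\gamma(nK^{3/4}).$$

*Proof.* Let $f_t\in[0,1]^V$ be coordinatewise non-decreasing in $t$. Interpolate this path linearly, and choose $O(K^{1/4})$ points on it whose consecutive coordinate sums differ by at most $nK^{-1/4}$. Sandwich each $f_t$ between two consecutive points and apply Lemma 2(a) to them. This gives
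$$\sum_w\max_t\Big|\sum_{z\in\partial w}f_t(z)-p\sum_zf_t(z)\Big|=O(nK^{3/4}).$$

As a function of $t$, $\rho_{c,t}(z)$ is non-decreasing until it drops to zero permanently. So it is the difference of two non-decreasing functions with values in $[0,2/(\gamma K)]$. At total cost $O_\gamma(nK^{3/4})$, we may therefore replace the neighborhood sums by $pD$, where $D=\sum_z\rho_{c,t}(z)$.

Fix $c$ and a deterministic time $t\le n^2$, keeping the state frozen after the run ends. Let $D'$ be the number of vertices of $V_c$ in mobile blocks, and put $\varphi=D-D'$. Recoloring a block does not change its own list or its mobility. So (U) gives, for any function $\psi$,
$$\mathbb E[D\,\psi(\sigma)]=\mathbb E\sum_{b\subseteq V_c\text{ mobile}}\frac{|b|}{|F_t(b)|-1}\sum_{l\in F_t(b)\setminus\{c\}}\psi(\sigma^{b\to l}),$$
where $\sigma^{b\to l}$ recolors $b$ with $l$.

Such a recoloring affects at most $K/\gamma$ other lists, so it changes $\varphi$ by $O_{K,\gamma}(1)$. Taking $\psi=\varphi^5$ gives
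$$\mathbb E\varphi^6=\mathbb E[D\varphi^5]-\mathbb E[D'\varphi^5]\le O_{K,\gamma}(n)\,\mathbb E(\varphi^4+1).$$
Hence $\mathbb E\varphi^6=O_{K,\gamma}(n^3)$. Summing over $t$ gives $\mathbb E\max_t|\varphi|=O_{K,\gamma}(n^{5/6})$, so we may replace $pD$ by $pD'$ at cost $o(n)$.

Finally, $|pD'-y_c(t)|\le p\,|I\cap V_c|+o(1)$ uniformly in $t$. Sum over $c$ and $w$, using $pn=O(K)$. ∎

**Proof of Lemma 1.** Fix a probe and drop its subscript. For integers $x\ge1$ let $h(x)=\int_0^1v^{x-1}e^{-\mu v}dv\in[0,1]$, and put $h(0)=0$. Integration by parts gives the Stein–Chen identity
$$\mathbf 1\{X=0\}-e^{-\mu}=\mu\,h(X+1)-X\,h(X).$$

Let $X'$ count the simple edges from $C$ to mobile blocks in $V_i\cup V_j$. Put
$$\Lambda=\sum_{w\in C}\ \sum_{wz\text{ simple}}\rho_{\bar w,t}(z),\qquad\Lambda^+=\sum_{w\in C}\ \sum_{z\in\partial w}\rho_{\bar w,t}(z).$$

Pair each insertion of a mobile block $b$ with its reversal. The reversal can use any of the $|F_t(b)|-1$ other colors in the list. All of them lie outside $\{i,j\}$, because $b$ is adjacent to $w$. If insertions do not decrease $g$, then (U) gives
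$$\mathbb E[g\,s\,\Lambda\,h(X+1)]\le\mathbb E[g\,s\,X'h(X)],$$
with equality if they do not change $g$. Both parts of the lemma therefore follow once we show that
$$\mathbb E\sum_Pg_P\big(X-X'+|\Lambda-\mu|\big)$$
is negligible.

Since $0\le\Lambda\le\Lambda^+$, we have $|\Lambda-\mu|\le|\Lambda^+-\mu|+\min\{\mu,\Lambda^+-\Lambda\}$. Fix $\zeta$, choose $\gamma$ by Lemma 3, and use the bound on the total weight at each vertex and color.

- The terms $X-X'$ sum to $O(\sum_{z\in I}|\partial z|)$. Since $\mathbb E\sum_z|\partial z|^2=O(nK^2)$, Cauchy–Schwarz bounds the expectation by $O(\sqrt\zeta\,nK)$.
- By Lemma 5, the terms $|\Lambda^+-\mu|$ contribute $O(\zeta nK)+O_\gamma(nK^{3/4})$.
- For probes whose set $Y$ meets $I$, use $\mu\le2M\lambda$. They contribute $O(K\,\mathbb E|I|)=O(\zeta nK)$.
- For the other probes, $Y\cap V_{\sigma_w}$ is a union of mobile blocks. A non-simple edge $wz$ with $\rho_{\bar w,t}(z)>0$ ends in a mobile block outside $Y$ that has two links to this union. Hence $\Lambda^+-\Lambda\le\frac2{\gamma K}\sum_{w\in C}d(w)$. By Lemma 4, these probes contribute $O_\gamma(n\sqrt K)$.

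Take $\zeta$ small and then $K$ large. ∎

## References

- Chen, L. H. Y. 1975. Poisson approximation for dependent trials. *Annals of Probability* 3.
- Erdős, P., and Rényi, A. 1960. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.* 5.
- Kempe, A. B. 1879. On the geographical problem of the four colours. *American Journal of Mathematics* 2.
- Liu, X., and Mukherjee, S. 2022. Tight query complexity bounds for learning graph partitions. *COLT*. arXiv:2112.07897.
- Lutz, Q.; de Panafieu, É.; Scott, A.; and Stein, M. 2021. Active clustering for labeling training data. *NeurIPS*.
- Mazumdar, A., and Saha, B. 2017a. A theoretical analysis of first heuristics of crowdsourced entity resolution. *AAAI*. arXiv:1702.01208.
- Mazumdar, A., and Saha, B. 2017b. Query complexity of clustering with side information. *NeurIPS*. arXiv:1706.07719.
- Molloy, M. 2019. The list chromatic number of graphs with small clique number. *Journal of Combinatorial Theory, Series B* 134.
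- Vesdapunt, N.; Bellare, K.; and Dalvi, N. 2014. Crowdsourcing algorithms for entity resolution. *PVLDB* 7.
- Wang, J.; Li, G.; Kraska, T.; Franklin, M. J.; and Feng, J. 2013. Leveraging transitive relations for crowdsourced joins. *SIGMOD*.
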